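\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\sbs}{\text{$b^2$-Bucket Sort}\xspace}
\newcommand{\mbs}{\text{$b\log b$-Bucket Sort}\xspace}
\newcommand{\Prob}[1]{\mathrm{Pr}\left[#1\right]}
\newcommand{\Probi}[1]{\mathrm{Pr}_{<i}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Exi}[1]{\mathbb{E}_{<i}\left[#1\right]}

\begin{document}
\title{Upper Tails of Bucket Sort and Random Tries,\\ One Key at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Bucket Sort is run with $n$ buckets on $n$ independent uniform keys from $[0,1)$, and that $c$ is a sufficiently large constant. Bercea and Even showed that the running time exceeds its mean by at least $cn$ with probability $e^{-\Theta(\sqrt n\log n)}$ if a bucket of $b$ keys costs $\Theta(b^2)$, and with probability $e^{-\Theta(n)}$ if it costs $\Theta(b\log b)$. They also obtained $e^{-\Theta(n)}$ for the same deviation of the nonvoid external path length of a trie on $n$ independent uniform binary strings.

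We give short, self-contained proofs of all three theorems. Each proof inserts the keys one at a time and bounds a single conditional exponential moment. In the quadratic case, we stop when the sum of squared bucket sizes first reaches the threshold in question. Up to that time, the threshold itself bounds all the higher moments of the next increment. This replaces an analysis of four ranges of bucket sizes, and it needs neither negative association nor Poissonization.
\end{abstract}

\section{Introduction}
Given $n$ keys in $[0,1)$, Bucket Sort cuts the interval into $n$ equal parts, called buckets, sorts the keys of each bucket separately, and concatenates the results. Following Bercea and Even~\cite{BE}, we speak of \sbs when a bucket with $b$ keys is sorted in time $\Theta(b^2)$, and of \mbs when it is sorted in time $\Theta(b\log b)$.

On independent uniform keys, both variants take linear expected time~\cite{CLRS}. The main finding of~\cite{BE} is that their upper tails are nevertheless very different. The purpose of this paper is to derive that finding, and a companion theorem on tries, by one elementary method.

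\medskip\noindent
\textbf{Rate of the upper tail.} Tails are measured as in~\cite{BE}.\footnote{We write $\log$ for the base $2$ logarithm and $\ln$ for the natural one, and set $0\log 0=0$. Asymptotic notation refers to $n\to\infty$. Unless stated otherwise, the hidden constants may depend on $c$ and on the sorting algorithm.}

\begin{definition}
For $t>0$, the \emph{rate} of a random variable $Y$ is
\[
R_Y(t)\triangleq-\ln\Prob{Y\ge\Ex{Y}+t}.
\]
\end{definition}

A lower bound on the rate is thus an upper bound on the tail probability. This is the harder direction in each theorem below.

\subsection{Our Contributions}
We give new proofs of the three main theorems of~\cite{BE}. The first two concern the rates $R_{b^2}$ and $R_{b\log b}$ of the two running times, in the cost model of~\cite{BE}, which is recalled in Eq.~\eqref{eq:model}.

\begin{theorem}[\cite{BE}]\label{thm:k2}
Run \sbs on $n$ independent uniform keys from $[0,1)$. There is a constant $C>0$ such that $R_{b^2}(cn)=\Theta(\sqrt n\log n)$ for every fixed $c>C$.
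\end{theorem}

The task is to bound the tail of the sum $f$ of the squared bucket sizes. In~\cite{BE}, this is done by counting, for each $i$, the buckets with at least $i$ keys. The values of $i$ are split into four ranges, which are treated by Markov's inequality and by three forms of the Chernoff bound for negatively associated variables.

Our proof (Lemma~\ref{lem:f}) has no ranges. A new key increases $f$ by $2Y+1$, where $Y$ is a uniformly random coordinate of the current vector of bucket sizes. As long as $f\le M^2$, this vector has Euclidean norm at most $M$. Hence the $r$th moment of $Y$ is at most $M^r/n$ for every $r\ge2$, and summing the exponential series finishes the proof.

\begin{theorem}[\cite{BE}]\label{thm:klogk}
Run \mbs on $n$ independent uniform keys from $[0,1)$. There is a constant $C>0$ such that $R_{b\log b}(cn)=\Theta(n)$ for every fixed $c>C$.
\end{theorem}

The original proof passes through random tries. Ours (Lemma~\ref{lem:g}) uses only that the variable $Y$ above has mean at most $1$.

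\begin{theorem}[\cite{BE}]\label{thm:external}
Let $R_0$ be the rate of the nonvoid external path length of the minimal trie on $n$ independent uniform infinite binary strings. There is a constant $C>0$ such that $R_0(cn)=\Theta(n)$ for every fixed $c>C$.
\end{theorem}

Here we keep the plan of~\cite{BE}: bound the \emph{excess path length} by twice the sum of the excess depths at which the strings are inserted, and show that these depths have geometric tails. The simplification is in the second step, where a union bound replaces an analysis of how quickly subtrees halve in size (Theorem~\ref{thm:excess}).

\subsection{Related Work}
The closest work is~\cite{BE}, and all comparisons refer to its arXiv version. Besides the theorems and the plan just described, we take from it the reduction from running times to bucket sizes and the constructions behind the upper bounds on the rates. Everything that we use from it is proved again here.

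The sum $f$ is an affine function of the number of colliding pairs of keys, which has been studied in hashing and in distribution testing. Hong, Birget and Man~\cite{HBM} bound its deviations by Talagrand's inequality when the number of keys per bucket is large. Skorski~\cite{Sko} treats general distributions by negative dependence and moment inequalities. In our setting his bound gives the rate $\Omega(\sqrt n)$, without the logarithmic factor. For sums of independent variables with stretched exponential tails, the classical approach is truncation, which goes back to Nagaev; see~\cite[Sec.~5]{BKLP} for a short account. We compare it with our argument in Sec.~\ref{sec:discussion}.

The tools that we use are standard. Bounding an exponential moment term by term through the second moment is Bennett's method~\cite{Ben}, and its use with martingales and stopping times goes back to Freedman~\cite{Fre}. Alon, Gurel-Gurevich and Lubetzky~\cite{AGL} count collisions ball by ball, with martingale inequalities, to prove lower bounds for allocation with limited memory. Our contribution to Theorem~\ref{thm:k2} is the observation that stopping $f$ at its own threshold supplies every estimate that the Bennett--Freedman calculation needs.

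We claim no novelty for the inequality in Lemma~\ref{lem:g}. The quantity bounded there is $n$ times the relative entropy of the empirical bucket distribution with respect to the uniform one, so such an inequality also follows from the method of types~\cite[Ch.~11]{CT}. For the expected external path length of a trie, see Knuth~\cite{Knuth}.

\subsection{Paper Organization}
Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:red} contains the reductions. The tail bounds are proved in Sec.~\ref{sec:excess} for tries and in Sec.~\ref{sec:bucket} for Bucket Sort. Sec.~\ref{sec:final} combines them with the upper bounds on the rates from Appendix~\ref{app:ub}. We close with a discussion in Sec.~\ref{sec:discussion}.

\section{Preliminaries and Definitions}\label{sec:prelim}
Throughout, $n\ge2$ is an integer. It need not be a power of $2$.

\medskip\noindent
\textbf{Bucket Sort.} For $0\le j<n$, let $B_j$ be the \emph{occupancy} of bucket $j$, that is, the number of keys in $[j/n,(j+1)/n)$. Put
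\[
f\triangleq\sum_j B_j^2,\qquad\qquad g\triangleq\sum_j B_j\log B_j .
\]
As in~\cite{BE}, the two running times are $\Theta(n+f)$ and $\Theta(n+g)$. That is, there are constants $0<a\le A$ such that
\begin{equation}\label{eq:model}
a(n+f)\le T_{b^2}\le A(n+f),\qquad a(n+g)\le T_{b\log b}\le A(n+g).
\end{equation}
Appendix~\ref{app:ub} also covers comparison sorts, such as Insertion Sort, that attain their stated cost only in the worst case.

\medskip\noindent
\textbf{Excess Path Length and Tries.} Let $\alpha_1,\dots,\alpha_n$ be distinct infinite binary strings. Let $d_i$ be the length of the shortest prefix of $\alpha_i$ that is not a prefix of any other $\alpha_j$. These $n$ prefixes are the leaves of the \emph{minimal trie}. With $k\triangleq\lceil\log n\rceil$, the \emph{nonvoid external path length} and the \emph{excess path length} are, respectively,
\[
p_0\triangleq\sum_i d_i,\qquad\qquad p_k\triangleq\sum_i\max\{d_i-k,0\}.
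\]
This agrees with~\cite{BE}, where the minimal $k$-prefix of $\alpha_i$ has length $\max\{d_i,k\}$.

The leaves form a prefix-free set, so $\sum_i2^{-d_i}\le1$ (Kraft's inequality). By the convexity of $2^{-x}$, every nonempty set $I$ of indices therefore satisfies
\begin{equation}\label{eq:kraft}
\sum_{i\in I}d_i\ge|I|\log|I| .
\end{equation}
We also use the following consequence of $(1+1/y)^y\le e$, valid for all integers $y\ge0$:
\begin{equation}\label{eq:ylogy}
(y+1)\log(y+1)-y\log y\le\log\bigl(e(y+1)\bigr).
\end{equation}

\medskip\noindent
\textbf{Distributions.} The keys $x_1,\dots,x_n$ are independent and uniform in $[0,1)$. All bits of $\alpha_1,\dots,\alpha_n$ are independent and unbiased, so the strings are almost surely distinct. We write $\mu_f$ and $\mu_0$ for the means of $f$ and $p_0$. The symbols $\mathbb{E}_{<i}$ and $\mathrm{Pr}_{<i}$ denote conditioning on the first $i-1$ inputs (keys or strings).

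\section{Reductions}\label{sec:red}
\subsection{Inserting One Input at a Time}
All three tail bounds come from the following standard form of Markov's inequality.

\begin{lemma}\label{lem:step}
Let $Z_1,\dots,Z_n$ be random variables such that $Z_i$ is determined by the first $i$ inputs. If $\lambda>0$ and $w_1,\dots,w_n$ are constants with $\Exi{e^{\lambda Z_i}}\le w_i$ for all $i$, then for every $t$,
\[
\Prob{\sum_iZ_i\ge t}\le e^{-\lambda t}\prod_iw_i .
\]
\end{lemma}
\begin{proof}
Conditioning on the first $i-1$ inputs gives $\Ex{e^{\lambda(Z_1+\dots+Z_i)}}\le w_i\,\Ex{e^{\lambda(Z_1+\dots+Z_{i-1})}}$. Iterate, and apply Markov's inequality.
\end{proof}

\subsection{From Running Times to Occupancies}
Let $B_{i,j}$ be the occupancy of bucket $j$ after $x_1,\dots,x_i$ have been inserted. Let $Y_i$ be the number of earlier keys in the bucket of $x_i$. This bucket is uniform and independent of the past, so for every function $\phi$,
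\begin{equation}\label{eq:uniform}
\Exi{\phi(Y_i)}=\frac1n\sum_j\phi(B_{i-1,j}),\qquad\text{and in particular}\qquad\Exi{Y_i}=\frac{i-1}{n}.
\end{equation}
The insertion of $x_i$ raises one occupancy from $Y_i$ to $Y_i+1$. Therefore
\begin{equation}\label{eq:fi}
f_i\triangleq\sum_jB_{i,j}^2=i+2(Y_1+\dots+Y_i).
\end{equation}
Since $f=f_n$, we get $\mu_f=2n-1$.

\begin{observation}\label{obs:red}
Let $(T,h)$ be $(T_{b^2},f)$ or $(T_{b\log b},g)$. For $c>4A$ and $d\triangleq(3A+c)/a$,
\[
\Prob{h\ge dn}\le\Prob{T\ge\Ex{T}+cn}\le\Prob{h\ge3n}.
\]
\end{observation}
\begin{proof}
We have $0\le g\le f$ and $\mu_f<2n$, so $0\le\Ex{T}\le3An$ by Eq.~\eqref{eq:model}. If $h\ge dn$, then $T\ge adn\ge\Ex{T}+cn$. If $T\ge\Ex{T}+cn$, then $A(n+h)\ge4An$, and so $h\ge3n$.
\end{proof}

\subsection{From the External Path Length to the Excess Path Length}
Eq.~\eqref{eq:kraft} and the bound $p_0\le kn+p_k$ give
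\begin{equation}\label{eq:p0}
n\log n\le p_0\le n\log n+n+p_k .
\end{equation}
In particular $\mu_0\ge n\log n$, which yields the following.

\begin{observation}\label{obs:trie}
For every $c>0$, $\Prob{p_0\ge\mu_0+cn}\le\Prob{p_k\ge(c-1)n}$.
\end{observation}

\section{The Upper Tail of the Excess Path Length}\label{sec:excess}
\begin{theorem}\label{thm:excess}
For $n$ independent uniform strings, $\Ex{p_k}\le4n$, and for every $t>0$,
\[
\Prob{p_k\ge t}\le3^n\,2^{-t/4}.
\]
\end{theorem}
\begin{proof}
The excess path length counts the pairs $(i,\ell)$ with $\ell\ge k$ such that $\alpha_i$ shares its first $\ell$ bits with \emph{another} string. Let $D_i$ be the number of $\ell\ge k$ such that $\alpha_i$ shares its first $\ell$ bits with an \emph{earlier} string. For each $\ell\ge k$, group the strings by their first $\ell$ bits. A group of $m\ge2$ strings contributes $m$ to $p_k$ and $m-1$ to $\sum_iD_i$, while a singleton contributes to neither. Hence
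\[
p_k\le2\sum_iD_i .
\]

If $D_i\ge s\ge1$, then $\alpha_i$ shares its first $k+s-1$ bits with one of the $i-1\le2^k$ earlier strings. By a union bound,
\[
\Probi{D_i\ge s}\le(i-1)\,2^{-(k+s-1)}\le2^{1-s}.
\]
Thus $\Ex{D_i}\le2$, which proves the first assertion. Moreover,
\[
\Exi{2^{D_i/2}}\le1+\sum_{s\ge1}\left(2^{s/2}-2^{(s-1)/2}\right)2^{1-s}=1+\sqrt2<3 .
\]
Lemma~\ref{lem:step} with $\lambda=(\ln2)/2$ now gives $\Prob{\sum_iD_i\ge t/2}\le3^n2^{-t/4}$.
\end{proof}

For $t=(8c+16)n$ this bound is at most $4^{-cn}$. For $c\ge1$ it therefore implies the bound $\exp(-(c-1-\ln c)n/4)$ of~\cite[Thm.~15]{BE}.\footnote{That bound is stated for all $c>0$, but very small $c$ must be excluded. The coefficient $c-1-\ln c$ is unbounded as $c\to0$, whereas $\Prob{p_k\ge17n}\ge2^{-17n-k}$, because two strings may share their first $17n+k$ bits. This does not affect the main theorems of~\cite{BE}.}

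\section{Lower Bounds for Bucket Sort}\label{sec:bucket}
\subsection{Lower Bound for \mbs}
\begin{lemma}\label{lem:g}
For every $t>0$, $\Prob{g\ge t}\le(2e)^n\,2^{-t}$.
\end{lemma}
\begin{proof}
The insertion of $x_i$ increases $g$ by $Z_i\triangleq(Y_i+1)\log(Y_i+1)-Y_i\log Y_i$. By Eqs.~\eqref{eq:ylogy} and~\eqref{eq:uniform}, $\Exi{2^{Z_i}}\le e\,\Exi{Y_i+1}\le2e$. Apply Lemma~\ref{lem:step} with $\lambda=\ln2$.
\end{proof}

\subsection{Lower Bound for \sbs}
\begin{lemma}\label{lem:f}
For every $c>0$,
\[
\Prob{f\ge\mu_f+cn}\le\exp\left(\sqrt n-\frac{c}{4\sqrt{c+2}}\,\sqrt n\ln n\right).
\]
\end{lemma}
\begin{proof}
We stop counting once the threshold has been reached. Define
\[
Z_i\triangleq\begin{cases}Y_i&\text{if }f_{i-1}<\mu_f+cn,\\0&\text{otherwise.}\end{cases}
\]
Suppose that $f\ge\mu_f+cn$, and let $\tau$ be the first index with $f_\tau\ge\mu_f+cn$. Then $Z_i=Y_i$ for all $i\le\tau$, so Eq.~\eqref{eq:fi} gives $2n-1+cn\le f_\tau\le n+2\sum_iZ_i$. It therefore suffices to bound the probability that $\sum_iZ_i\ge(n-1+cn)/2$.

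Let $M\triangleq\sqrt{(c+2)n}$ and $\lambda\triangleq(\ln n)/(2M)$, so that $e^{\lambda M}=\sqrt n$. Condition on the first $i-1$ keys. If $f_{i-1}<\mu_f+cn$, then $\sum_jB_{i-1,j}^2\le M^2$. In particular every $B_{i-1,j}$ is at most $M$, and hence
\[
\sum_jB_{i-1,j}^{\,r}\le M^{r-2}\sum_jB_{i-1,j}^2\le M^r\qquad\text{for all }r\ge2 .
\]
Expanding the exponential and using Eq.~\eqref{eq:uniform}, we obtain
\begin{equation}\label{eq:key}
\Exi{e^{\lambda Z_i}}\le1+\frac{\lambda(i-1)}{n}+\frac1n\sum_{r\ge2}\frac{(\lambda M)^r}{r!}\le\exp\left(\frac{\lambda(i-1)}{n}+\frac{e^{\lambda M}}{n}\right).
\end{equation}
If $f_{i-1}\ge\mu_f+cn$, then $Z_i=0$ and Eq.~\eqref{eq:key} holds trivially. The product of the right-hand sides over $i=1,\dots,n$ is $\exp(\lambda(n-1)/2+\sqrt n)$. By Lemma~\ref{lem:step},
\[
\Prob{\sum_iZ_i\ge\frac{n-1+cn}{2}}\le\exp\left(\sqrt n-\frac{\lambda cn}{2}\right),
\]
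and substituting $\lambda$ gives the stated bound.
\end{proof}

\section{Proof of Theorems~\ref{thm:k2},~\ref{thm:klogk} and~\ref{thm:external}}\label{sec:final}
For Theorems~\ref{thm:k2} and~\ref{thm:klogk}, take $C=4A$ and fix $c>C$. Lemma~\ref{lem:f} (with parameter $1$) and Lemma~\ref{lem:g} give
\[
\Prob{f\ge3n}\le\exp\left(\sqrt n-\frac{\sqrt n\ln n}{4\sqrt3}\right),\qquad\qquad\Prob{g\ge3n}\le(e/4)^n .
\]
By Obs.~\ref{obs:red}, $R_{b^2}(cn)=\Omega(\sqrt n\log n)$ and $R_{b\log b}(cn)=\Omega(n)$. The matching upper bounds follow from Obs.~\ref{obs:red} and the first two parts of Lemma~\ref{lem:ub}.

For Theorem~\ref{thm:external}, take $C=9$ and fix $c>C$. Obs.~\ref{obs:trie} and Theorem~\ref{thm:excess} give
\[
\Prob{p_0\ge\mu_0+cn}\le\Prob{p_k\ge8n}\le(3/4)^n .
\]
Hence $R_0(cn)=\Omega(n)$, and the third part of Lemma~\ref{lem:ub} gives $R_0(cn)=O(n)$.\qed

\section{Discussion: Comparison to Truncation}\label{sec:discussion}
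A natural alternative approach to Theorem~\ref{thm:k2} is to sum over buckets and truncate. It has three steps. One passes to independent occupancies, by Poissonization or negative association. One then bounds the probability that some bucket has more than about $\sqrt n$ keys. Finally, one estimates the exponential moment of a truncated squared occupancy, by weighing $e^{\lambda b^2}$ against the probability of occupancy $b$ over the whole remaining range.

Summing over keys and stopping removes all three steps. The keys are already independent. No bucket can be too large before the stopping time. The exponential moment is bounded for every occupancy vector that can occur before that time, so no estimate on the distribution of a bucket size is needed.

Eq.~\eqref{eq:key} also explains the logarithmic factor. The nonlinear terms cost at most $e^{\lambda M}$ in total, while the deviation gains $\lambda cn/2$, which is of order $\lambda M\sqrt n$. We can therefore take $\lambda M$ to be of order $\log n$.

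Finally, Lemma~\ref{lem:f} has the correct order of growth in $c$. For $1\le c\le n-2$, placing the first $\lceil M\rceil$ keys in bucket $0$ shows that $R_f(cn)\le\lceil M\rceil\ln n$. Thus, for all large $n$, we have $R_f(cn)=\Theta(\sqrt{cn}\log n)$ throughout this range, with absolute constants.

\begin{thebibliography}{99}
\bibitem{AGL} N.~Alon, O.~Gurel-Gurevich and E.~Lubetzky. Choice-memory tradeoff in allocations. arXiv:0901.4056, 2009.
\bibitem{Ben} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57:33--45, 1962.
\bibitem{BE} I.~O.~Bercea and G.~Even. Upper tail analysis of Bucket Sort and random tries. arXiv:2002.10499, 2020. Journal version in \emph{Theoretical Computer Science}.
\bibitem{BKLP} F.~Brosset, T.~Klein, A.~Lagnoux and P.~Petit. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164, 2020.
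\bibitem{CLRS} T.~H.~Cormen, C.~E.~Leiserson, R.~L.~Rivest and C.~Stein. \emph{Introduction to Algorithms}. Third edition, MIT Press, 2009.
\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.
\bibitem{Fre} D.~A.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118, 1975.
\bibitem{HBM} D.~Hong, J.-C.~Birget and S.~Man. Probabilistic behavior of hash tables. arXiv:cs/0303022, 2003.
\bibitem{Knuth} D.~E.~Knuth. \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}. Second edition, Addison-Wesley, 1998.
\bibitem{Sko} M.~Skorski. Concentration bounds for the collision estimator. arXiv:2006.07366, 2020.
\end{thebibliography}

\appendix
\section{Upper Bounds}\label{app:ub}
As in~\cite{BE}, the upper bounds on the rates come from one crowded bucket or one long common prefix.

\begin{lemma}\label{lem:ub}
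For all fixed $c,d>0$:
\begin{enumerate}
\item $\Prob{f\ge dn}\ge e^{-O(\sqrt n\log n)}$,
\item $\Prob{g\ge dn}\ge e^{-O(n)}$, and
\item $\Prob{p_0\ge\mu_0+cn}\ge e^{-O(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $m\le n$, the first $m$ keys all fall in bucket $0$ with probability $n^{-m}$. In that case $f\ge m^2$ and $g\ge m\log m$. For part~1, take $m=\lceil\sqrt{dn}\rceil$. For part~2, take $m=\lceil2dn/\log n\rceil$. For large $n$ this value lies between $\sqrt n$ and $n$, so $m\log m\ge dn$, and $n^{-m}=2^{-O(n)}$.

For part~3, Eq.~\eqref{eq:p0} and Theorem~\ref{thm:excess} give $\mu_0\le n\log n+5n$. Let $m=\lceil(c+7)n\rceil$. With probability $2^{-m}$, the strings $\alpha_1$ and $\alpha_2$ share their first $m$ bits, and then $d_1\ge m$. Applying Eq.~\eqref{eq:kraft} to the other $n-1$ strings, and then Eq.~\eqref{eq:ylogy} and $\log(en)\le2n$, we get
\[
p_0\ge m+(n-1)\log(n-1)\ge m+n\log n-2n\ge\mu_0+cn .\qedhere
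\]
\end{proof}

\noindent
\textbf{Worst-case costs.} Suppose that each bucket is passed, in input order, to a deterministic comparison sort whose cost is $\Theta(b^2)$, or $\Theta(b\log b)$, only in the worst case. The upper bounds in Eq.~\eqref{eq:model} still hold, and they are all that our lower bounds on the rates use. For the other direction, require that bucket $0$ receive exactly the first $m$ keys, in a worst-case relative order. This has probability $n^{-m}(1-1/n)^{n-m}/m!\ge n^{-2m}/e$, and it forces a cost of $\Omega(m^2)$, or $\Omega(m\log m)$. The above choices of $m$, with a large enough constant $d$, then show that Theorems~\ref{thm:k2} and~\ref{thm:klogk} hold for such algorithms too.

\end{document}
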